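# Tight approximation bounds for combinatorial auctions with a common preference ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matrix bid auction, each bidder ranks the items and prices every item according to its position in the set he wins. We consider auctions in which all bidders use the same, publicly known ranking of the $m$ items, and in which this ranking is a preference order: no bidder is worse off when an item is added, or exchanged for a higher ranked one. The valuations are otherwise arbitrary. They are exactly those expressed by mutually exclusive matrix bids with non-increasing columns, under free disposal. We present a deterministic truthful mechanism that uses value queries, runs in polynomial time, and approximates the optimal total value within a factor $O(\sqrt{\log m/\log\log m})$. No protocol with quasi-polynomial communication achieves a ratio of smaller order. Assuming the gap exponential time hypothesis, no polynomial-time algorithm does so either, even if every bidder submits a single matrix bid. We also show that the standard LP-relaxations have an integrality gap of $\Omega(\log m/\log\log m)$, and that explicitly listed matrix bids of this kind admit an approximation scheme in quasi-polynomial time.

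*Keywords:* Combinatorial auction; Matrix bids; Winner determination; Approximation; Truthful mechanism; Communication complexity

## 1. Introduction

A combinatorial auction lets bidders state values for sets of items, so that they can report complementarities. The winner determination problem asks for an allocation of maximum total value. With $m$ items, it cannot be approximated within $m^{1/2-\varepsilon}$ in polynomial time unless $NP=ZPP$, even if each bidder wants only one set (Lehmann et al. [1], Sandholm [2]). For general valuations, such a ratio also requires exponential communication (Nisan [3]). One therefore looks for structure that makes the problem easier without ruling out complementarities.

The matrix bid auction of Day [4], and Day and Raghavan [5], obtains its structure from a ranking of the items. Let $G=\{1,\dots,m\}$ be the set of items, with item 1 ranked highest. A matrix bid for this ranking consists of numbers $b_{ik}$, $1\le k\le i\le m$, of arbitrary sign. Its bid on the bundle $S=\{i_1<\dots<i_s\}$ is

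$$b(S)=\sum_{k=1}^{s}b_{i_k k}.$$

Goossens and Spieksma [6] single out the case in which all bidders have an identical ranking. They show that it is *APX*-hard, and that it reduces to a longest path problem if the number of bidders is fixed. As further research, they propose to allow several mutually exclusive matrix bids per bidder, and to represent arbitrary bids by few matrix bids.

In this paper, we determine what an identical ranking achieves when it is also a preference order. For $S\subseteq G$ and an integer $i\ge0$, let $S[i]=|S\cap\{1,\dots,i\}|$. We say that $T$ *dominates* $S$, written $T\succeq S$, if $T[i]\ge S[i]$ for all $i$. Equivalently, $T$ arises from $S$ by adding items and exchanging items for higher ranked ones. A valuation $v$ is *ranked* if $v(\emptyset)=0$ and

$$T\succeq S\quad\Longrightarrow\quad v(T)\ge v(S).$$

We are given a set $B$ of $n$ bidders with ranked valuations $v_j$, all for the same known ranking. We look for disjoint bundles $S_j$ maximizing $\sum_j v_j(S_j)$, and denote the maximum by OPT. An algorithm has ratio $\rho$ if the (expected) value of its allocation is at least $\mathrm{OPT}/\rho$ on every instance. A *value query* asks a bidder for his value of one bundle. Logarithms are to base 2.

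As an example, consider four consecutive time slots on a machine, and the following matrix bid.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| Slot 1 | 0 | | | |
| Slot 2 | 0 | 9 | | |
| Slot 3 | −9 | 9 | 0 | |
| Slot 4 | −9 | 6 | 0 | 0 |

This bidder needs two slots and must start by slot 2. He pays 9 if he finishes by slot 3, and 6 if he finishes in slot 4. A single slot is worthless to him, but an earlier slot never hurts, because the columns are non-increasing. We will see that ranked valuations correspond exactly to collections of such bids.

### 1.1. Motivation

First, bidders often agree on which of two items is better, although they disagree on how many items they need and how good these must be. Delivery dates and quality grades are examples. Chawla et al. [7] exploit such an order when pricing items for a single buyer.

Second, for matrix bids with entries of arbitrary sign, neither half of our assumption helps on its own. A bid on one specific set can be written as a matrix bid for any prescribed ranking. It can also be written with non-increasing columns if the bidder chooses his own ranking (see Section 2). In both cases the $m^{1/2-\varepsilon}$ hardness persists.

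Finally, ranked valuations lie between two well-studied classes. For identical items, Dobzinski and Nisan [8] give a deterministic truthful mechanism with ratio 2, and Krysta et al. [9] treat a constant number of item types. These mechanisms are *maximal-in-range*: they optimize exactly over a fixed family of allocations (Nisan and Ronen [10]). For general valuations, the best ratio of a maximal-in-range mechanism with polynomial communication is $\Theta(m/\log m)$ (Qiu and Weinberg [11], improving on Holzman et al. [12]). No algorithm with polynomially many value queries does better (Blumrosen and Nisan [13]). We know of no earlier guarantee for ranked valuations beyond those for general valuations.

### 1.2. Our contribution

Our main result is that the best ratio for ranked valuations with polynomial communication is

$$\Theta\left(\sqrt{\frac{\log m}{\log\log m}}\right),$$

and that a deterministic, truthful, polynomial-time mechanism with value queries attains it. More generally, for $\log m\le z\le m$, the best ratio with $2^{\Theta(z)}$ value queries per bidder is $\Theta(\sqrt{\log m/\log z})$.

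In Section 2, we prove the lower bounds. The bound on communication is unconditional. Under the gap exponential time hypothesis (Gap-ETH), the same threshold holds for polynomial-time algorithms, even with one matrix bid per bidder. In Section 3, we show that this ratio cannot be obtained by comparison with the LP-relaxations used in [5,6]. Section 4 contains the mechanism, and its consequence for representing ranked valuations by few matrix bids. In Section 5, we give a quasi-polynomial-time approximation scheme for ranked valuations that are listed explicitly as matrix bids.

Technically, the closest work is that of Doron-Arad et al. [14] on the $d$-dimensional knapsack problem. They obtain a ratio $O(\sqrt d)$ in time $(d\log W)^{O(d^2)}$ plus a polynomial, where $W$ is the largest capacity, and a matching lower bound under Gap-ETH. We share two ideas with them: testing equality by two opposite capacity constraints, and rounding relative to the unused capacity. Our problem, however, has $m$ capacity constraints $\sum_j S_j[i]\le i$, and exponentially many bundles per bidder. The main task is to show that only $O(\log m/\log\log m)$ suitably chosen positions matter, and that they can be described with $O(\log m)$ bits in total.

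## 2. Computational complexity

We first relate ranked valuations to matrix bids. Suppose that a bidder submits a non-empty collection of matrix bids, of which at most one may be accepted. Its *induced valuation* is

$$v(S)=\max\{b(S') : b\text{ is in the collection},\ S'\subseteq S\}.$$

Since the auctioneer may keep items, winner determination for the bids and for the induced valuations are equivalent.

**Lemma 1.** *A valuation is ranked if and only if it is induced by a collection of matrix bids with non-increasing columns. Given the collection, a value query can be answered in polynomial time.*

**Proof.** Let $T\succeq S\supseteq S'$, and let $T'$ consist of the first $|S'|$ items of $T$. The $k$th item of $T'$ is ranked at least as high as the $k$th item of $S'$. Hence $b(T')\ge b(S')$ if the columns are non-increasing, and the induced valuation is ranked. For each bid, the best subset of $S$ is given by a longest path through nodes $(i,k)$ of value $b_{ik}$, $i\in S$, which starts in column 1 and uses arcs from $(i,k)$ to $(i',k+1)$ with $i'>i$ (see [6, Theorem 4]).

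Conversely, for $T=\{t_1<\dots<t_s\}$ and $p\ge0$, define the *threshold bid* $(T,p)$ as follows. For $k<s$, put $b_{ik}=0$ if $i\le t_k$, and $b_{ik}=-p$ otherwise. Put $b_{is}=p$ if $i\le t_s$. All remaining entries are zero. The columns are non-increasing, $b(S)=p$ if $S\succeq T$, and $b(S)\le0$ otherwise. A ranked valuation $v$ is therefore induced by the threshold bids $(T,v(T))$, $T\ne\emptyset$. □

Notice that a threshold bid induces a bid on the single set $T$ if the items of $T$ are ranked first. The same is true for any ranking if we replace the conditions $i\le t_k$ by $i=t_k$. This justifies the second point of Section 1.1.

We say that bundles $S$ and $T$ *conflict* if $S[i]+T[i]>i$ for some $i$. In that case, there are no disjoint bundles $S'\succeq S$ and $T'\succeq T$.

Both lower bounds use the following construction. Let $k\ge2$, $N\ge1$ and $m\ge(4N+1)^{k^2}$. Starting from item 1, we lay out consecutive *stages*, one for each pair $\{j,j'\}\subseteq\{1,\dots,k\}$. The $e$th stage consists of $N$ consecutive quadruples of *cells*, and each cell has $c_e=(4N+1)^{e-1}$ consecutive items. Thus exactly $c_e-1$ items precede stage $e$.

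A *bundle of type $j$* is specified by a string in $\{0,1\}^N$ for each stage $\{j,j'\}$, and has no items outside these stages. If $j<j'$, it contains the two outer cells of the $s$th quadruple when the $s$th bit is 0, and the two inner cells when it is 1. If $j>j'$, the roles of 0 and 1 are reversed.

**Lemma 2.** *Two bundles of different types are disjoint if they have the same string for their common stage, and conflict otherwise. Two bundles of the same type conflict if their strings for some stage agree in some position.*

**Proof.** For different types, equal strings select complementary cells. In the other cases, both bundles select the same two cells of some quadruple $s$ in some stage $e$.

If these are the outer cells, let $i=(4s-2)c_e-1$, which is the last item of the first cell of that quadruple. Each bundle has at least $(2s-1)c_e$ items up to $i$. If they are the inner cells, let $i=4sc_e-1$, the last item of the third cell. Each bundle has at least $2sc_e$ items up to $i$. In both cases the sum exceeds $i$. □

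As in Nisan [3], we obtain a communication bound from set disjointness. In that problem, $k$ players hold subsets of a universe of size $u$. The subsets are promised either to be pairwise disjoint, or to have one common element and to be otherwise disjoint. Chakrabarti et al. [15] prove that distinguishing these cases with bounded error requires $\Omega(u/(k\log k))$ bits, even if all messages are public.

**Theorem 1.** *Let $m$ be sufficiently large, let $n\ge\lfloor\sqrt{\log m}\rfloor$, and let $z\ge\log m$ be an integer. Every randomized protocol for ranked valuations that communicates at most $2^z$ bits has ratio $\Omega(\sqrt{\log m/\log z})$, even if all values are 0 or 1.*

**Proof.** Put $N=2z$ and $k=\lfloor\sqrt{\log m/\log(4N+1)}\rfloor$. If $k\le1$, there is nothing to prove. Otherwise, we show that the ratio exceeds $k/2$.

Consider a disjointness instance $A_1,\dots,A_k\subseteq\{0,1\}^N$. Let $T_j(x)$ be the bundle of type $j$ that uses the string $x$ in all its stages. Bidder $j\le k$ has the threshold bids $(T_j(x),1)$ for $x\in A_j$, and bidders without bids have value zero. By Lemma 2, $\mathrm{OPT}=k$ if the sets have a common element, and $\mathrm{OPT}\le1$ if they are pairwise disjoint.

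In the first case, a protocol with ratio at most $k/2$ has expected value at least 2, so it finds a value of at least 2 with probability at least $1/k$. We run it $2k$ times, and let the $k$ bidders announce their values after each run. This decides disjointness with error at most $e^{-2}$, using at most $2k(2^z+k)$ bits. Since $u=4^z$ and $k\le\sqrt z$, this contradicts [15] for large $m$. □

Next, we consider explicitly given bids. Gap-ETH (Dinur [16], Manurangsi and Raghavendra [17]) provides constants $\delta,\varepsilon>0$ with the following property. No algorithm running in time $O(2^{\delta\mu})$ distinguishes satisfiable 3-SAT formulas with $\mu$ clauses from those in which every assignment violates more than $\varepsilon\mu$ clauses. The weaker exponential time hypothesis (ETH) excludes deciding 3-SAT with $\nu$ clauses in time $2^{o(\nu)}$ (Impagliazzo et al. [18]).

**Theorem 2.** *Consider the matrix bid auction with an identical ranking, non-increasing columns, entries in $\{-1,0,1\}$, and one matrix bid per bidder. Under Gap-ETH, no polynomial-time algorithm has ratio $o(\sqrt{\log m/\log\log m})$. Under ETH, there is a constant $c$ such that none has ratio $O(\sqrt{\log m}/(\log\log m)^c)$.*

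**Proof.** We represent satisfying assignments of large groups of clauses by bidders, following Feige et al. [19] and Chalermsook et al. [20]. Take a formula with $\mu$ clauses, $\mu$ large, and a power of two $q\le\mu^{1/4}$. Put

$$N=3\mu+1,\qquad m=2^{\lceil\mu/q\rceil},\qquad k=\left\lfloor\sqrt{\frac{\mu}{q\log(4N+1)}}\right\rfloor .$$

Then $m\ge(4N+1)^{k^2}$ and $k=\Theta(\sqrt{\log m/\log\log m})$.

Let $P$ be the least power of two with $P^2\ge\mu$, and identify the clauses with distinct points of the plane $\mathbb F_P^2$. Choose distinct $\xi_1,\dots,\xi_k\in\mathbb F_P$ and a set $A\subseteq\mathbb F_P$ of size $P/q$. Group $\Gamma_j$ consists of the clauses $(x,y)$ with $x+\xi_jy\in A$, so $|\Gamma_j|\le4\mu/q$. For a uniformly random point of the plane, these $k$ conditions are pairwise independent and each holds with probability $1/q$. By Chebyshev's inequality, any $r$ groups together miss at most $P^2q/r\le4q\mu/r$ clauses.

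We create a bidder for each $j$ and each assignment to the variables of $\Gamma_j$ that satisfies $\Gamma_j$. He submits the threshold bid $(T,1)$, where $T$ has type $j$. The string of $T$ for stage $\{j,j'\}$ lists, in a fixed order, the values assigned to the variables shared by $\Gamma_j$ and $\Gamma_{j'}$. It is padded with zeros to length $N$, so its last bit is 0. The auction can be constructed in time $2^{O(\mu/q)}$.

If the formula is satisfiable, the restrictions of a satisfying assignment give $k$ disjoint bundles, and $\mathrm{OPT}\ge k$. Conversely, suppose that $r$ bidders obtain value 1. By Lemma 2, their types are distinct and their assignments are pairwise consistent. Their common extension violates at most $4q\mu/r$ clauses. Hence $\mathrm{OPT}<4q/\varepsilon$ if every assignment violates more than $\varepsilon\mu$ clauses.

A polynomial-time algorithm with ratio at most $\varepsilon k/(4q)$ thus distinguishes the two cases in time $2^{O(\mu/q)}$. Taking for $q$ a sufficiently large constant proves the first statement.

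For the second, we use the PCP theorem of Dinur [21]. For suitable constants $a$ and $\varepsilon$, it reduces 3-SAT with $\nu$ clauses, in polynomial time, to the above gap problem with $\nu\le\mu\le\nu(\log\nu)^a$ clauses. With $q=\Theta((\log\nu)^{a+1})$, the running time is $2^{o(\nu)}$, and $\varepsilon k/(4q)=\Omega(\sqrt{\log m}/(\log\log m)^{a+3/2})$. We can take $c=a+2$. □

## 3. Mathematical formulations

With one matrix bid $b_j$ per bidder, the LP-relaxation of the set packing formulation maximizes $\sum_j\sum_S b_j(S)y(S,j)$ over $y\ge0$, subject to

$$\sum_{j\in B}\sum_{S\ni i}y(S,j)\le1\quad\forall i\in G,\qquad\qquad \sum_{S\subseteq G}y(S,j)\le1\quad\forall j\in B.$$

Goossens and Spieksma [6, Theorem 3] prove that the relaxation of Day's assignment formulation has the same value. The gap of both can be of the order of the square of the ratio that we are aiming for.

**Theorem 3.** *For an identical ranking and non-increasing columns, both LP-relaxations have integrality gap $\Omega(\log m/\log\log m)$.*

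**Proof.** Let $k$ be the largest integer with $(k+1)^k-1\le m$. We lay out $k$ consecutive stages, where stage $t$ now has $k$ cells of $(k+1)^{t-1}$ items. It ends at item $(k+1)^t-1$. Bundle $T_j$ contains all of stage $j$, and the $j$th cell of every other stage. Bidder $j$ submits the threshold bid $(T_j,1)$.

Every item is in at most two bundles, so $y(T_j,j)=1/2$ is feasible and has value $k/2$. For $j\ne t$, the numbers of items of $T_j$ and $T_t$ in stage $t$ add up to $(k+1)^t$. Any two bundles therefore conflict, and $\mathrm{OPT}=1$. □

## 4. A truthful mechanism for ranked valuations

In this section we assume $m\ge16$, since smaller auctions can be solved exactly, and we write $\lambda=\lceil\log m\rceil$. For the analysis, we fix an optimal allocation $(S_j)$ in which every item is allocated, and say that bidder $j$ *holds* the items of $S_j$. For $L\subseteq B$, let $V(L)=\sum_{j\in L}v_j(S_j)$. The notation $(a,a']$ stands for the items $a+1,\dots,a'$.

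The mechanism itself only solves longest path problems. The random choices in Sections 4.3 and 4.4 serve to prove that a long path exists.

### 4.1. Winner determination as a longest path problem

Given an order $j_1,\dots,j_n$ of the bidders, the *partial unions* of an allocation $(T_j)$ are the sets $T_{j_1}\cup\dots\cup T_{j_k}$, $0\le k\le n$. Let $\mathcal U$ be a family of sets of items that contains $\emptyset$, and let $\Pi$ be a family of orders. Their *range* consists of the allocations whose partial unions, for some order in $\Pi$, all belong to $\mathcal U$.

**Lemma 3.** *Suppose that $\mathcal U$ and $\Pi$ do not depend on the bids. There is a deterministic mechanism that selects a best allocation in their range, and in which truthful reporting is a dominant strategy. It asks every bidder for the values of the same, at most $|\mathcal U|^2$, bundles. Its running time is polynomial in $m$, $n$, $|\mathcal U|$, $|\Pi|$ and the size of the answers.*

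**Proof.** For each order, construct an acyclic graph with nodes $(k,U)$, where $0\le k\le n$ and $U\in\mathcal U$. For $U\subseteq U'$, there is an arc of length $v_{j_k}(U'\setminus U)$ from $(k-1,U)$ to $(k,U')$. The paths from $(0,\emptyset)$ to the last layer correspond to the allocations in the range for this order. We select a longest path over all orders.

We use the usual Vickrey–Clarke–Groves payments (see [10]). Bidder $j$ pays the maximum reported value of the other bidders over the range, minus their reported value for the selected allocation. This maximum is found in the same way, with $v_j$ set to zero. Up to a term that he cannot influence, his utility is his true value plus the reported value of the others. A truthful report makes the mechanism maximize this sum. □

### 4.2. Rounding the bundles

A *cut* of $U\subseteq G$ is an item $e$ such that exactly one of $e$ and $e+1$ belongs to $U$. A set is determined by its cuts. With $\operatorname{odd}(e)$ denoting the largest odd divisor of $e$, we define the *cost* of $U$ as

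$$\|U\|=\sum_{e\text{ a cut of }U}\log\bigl(2\lambda\operatorname{odd}(e)\bigr).$$

Let $\mathcal X(z)$ be the family of sets of cost at most $z$. A cut $e=2^s\operatorname{odd}(e)$ has a prefix-free encoding with $\lceil\log(\lambda+1)\rceil$ bits for $s$, and $2\lfloor\log\operatorname{odd}(e)\rfloor+1$ bits for the odd part. Hence $U$ is described by at most $2\|U\|$ bits. It follows that $\mathcal X(z)$ has $2^{O(z)}$ members, and can be listed in time $2^{O(z)}$ if $z\ge\log m$.

The next lemma uses the items of discarded bidders to simplify the bundles of the others. In each part of the ranking, one bidder may hold almost all items.

**Lemma 4.** *Let $C$ be a set of at most $K$ bidders, where $K$ is a positive integer, and let $F$ be the set of items not held by them. Let $0=a_0<\dots<a_D=m$, and let each block $(a_t,a_{t+1}]$ have a leader $\ell_t\in B$. Suppose that the bidders in $C\setminus\{\ell_t\}$ together hold at most $\lceil F[a_t]/2\rceil$ items of this block. Then, for every order of the bidders, there is an allocation $(T_j)$ with $T_j\succeq S_j$ for all $j\in C$, whose partial unions $U$ satisfy*

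$$\|U\|\le4\lambda+4\sum_{t=0}^{D-1}\log\left(8\lambda K\,\frac{a_t+1}{F[a_t]+1}\right).\tag{1}$$

**Proof.** For $j\in C$ and $t<D$, put $R_j(t)=S_j[a_t]$ if $j=\ell_t$, and $R_j(t)=S_j[a_{t+1}]$ otherwise. Put $R_j(D)=|S_j|$. Each sequence $R_j$ is non-decreasing, and the hypothesis gives

$$\sum_{j\in C}R_j(t)\le a_t-\lfloor F[a_t]/2\rfloor\qquad(0\le t\le D).$$

Let $u_t\ge1$ be the largest power of two with $K(u_t-1)\le F[a_t]/2$. Then $u_t$ divides $u_{t+1}$, and maximality gives $u_t\ge(F[a_t]+1)/(4K)$. Let $Q_j(t)$ be $R_j(t)$ rounded up to a multiple of $u_t$. By the divisibility, $Q_j$ is non-decreasing. The rounding adds at most $K(u_t-1)\le\lfloor F[a_t]/2\rfloor$ in total, so

$$\sum_{j\in C}Q_j(t)\le a_t.\tag{2}$$

In particular, $Q_j(0)=0$. We allocate the items in rounds $t=0,\dots,D-1$. In round $t$, each $j\in C$ in turn takes the best $Q_j(t+1)-Q_j(t)$ remaining items. The leader $\ell_t$ goes first if he is in $C$, and the others follow in the given order. By (2), there are enough items, and all items taken before round $t$ are among the first $a_t$.

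Let $a_t<i\le a_{t+1}$ and $j\in C$. If $j\ne\ell_t$, then $T_j[i]\ge Q_j(t)\ge S_j[a_{t+1}]\ge S_j[i]$. If $j=\ell_t$, he starts round $t$ at item $a_t+1$ or earlier, and so

$$T_j[i]\ge\min\{Q_j(t)+i-a_t,\ Q_j(t+1)\}\ge S_j[i].$$

Here we used $Q_j(t)\ge S_j[a_t]$ and $Q_j(t+1)\ge S_j[a_{t+1}]$. Thus $T_j\succeq S_j$.

A partial union meets the items of round $t$ in at most two intervals $(e,e']$. Their endpoints are multiples of $u_t$, and are at most $a_{t+1}$. This round therefore accounts for at most four cuts, each with an odd part of at most $4Ka_{t+1}/(F[a_t]+1)$. Summing over the rounds, and using $\prod_{t<D}a_{t+1}/(a_t+1)\le m$, gives (1). □

### 4.3. Selecting the bidders

We now choose a valuable set $C$ for which (1) is small. This requires few blocks in total, and far fewer blocks in which a member of $C$ leaves almost no room for rounding.

**Lemma 5.** *Let $\beta$ be an integer with $4\le\beta\le m$, let $\alpha=\sqrt{\lambda/\log\beta}$, and let $L$ be a set of at most $K$ bidders. For every order of the bidders, there is an allocation of value at least $V(L)/(80\alpha)$ whose partial unions have cost*

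$$O\bigl(\alpha(\alpha+\beta)\log(\lambda K\beta)\bigr).\tag{3}$$

**Proof.** Notice that $\alpha\ge1$ and $\lambda=\alpha^2\log\beta$. Giving all items to one bidder produces partial unions of cost $O(\lambda)$, which is within (3). We may therefore assume that at least two bidders hold items.

*Step 1: dividing the ranking into phases.* Let $p_1$ be the first item whose holder differs from that of item 1. Given $p_h$, let $\ell_h$ be a bidder who holds the largest number of the first $p_h$ items, and put $r_h=p_h-S_{\ell_h}[p_h]$. Let $p_{h+1}$ be the first item such that $(p_h,p_{h+1}]$ contains $\beta r_h$ items not held by $\ell_h$. If there is no such item, we put $p_{h+1}=m$ and $H=h$, and stop. We call $(p_h,p_{h+1}]$ *phase $h$*, and $\ell_h$ its leader. The last phase may be empty.

Since $r_h=\min_j(p_h-S_j[p_h])$, we have $1=r_1\le r_2\le\dots\le r_H$. We claim that

$$r_{h+2}\ge\beta r_h/2\qquad(h+2\le H).$$

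Indeed, bidder $\ell_{h+1}$ misses $\beta r_{h+1}$ items in phase $h+1$. Every other bidder holds at most half of the first $p_{h+1}\ge\beta r_h$ items. This proves the claim. Hence $r_{2s+1}\ge(\beta/2)^s\ge\beta^{s/2}$ whenever $2s+1\le H$. As $r_H\le m\le\beta^{\alpha^2}$, we obtain

$$H\le4\alpha^2+2\le6\alpha^2 .$$

Call phase $h$ *deep* if $S_{\ell_h}[p_{h+1}]>\beta^\alpha r_h$. If a later phase $h'$ has a different leader, then $r_{h'}\ge S_{\ell_h}[p_{h+1}]>\beta^\alpha r_h$. So if $s\ge1$ different bidders lead deep phases, then $m>\beta^{\alpha s}$. Fewer than $\alpha$ bidders therefore lead a deep phase.

*Step 2: weights on pairs of bidders.* Each phase $h$ distributes weight over pairs of distinct bidders in two ways.

(a) Among the first $p_h$ items, choose a maximal family $M_h$ of disjoint pairs of items with different holders. The unpaired items all have the same holder, so $|M_h|\ge r_h/2$. Each pair in $M_h$ gives weight $1/|M_h|$ to its pair of holders.

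(b) Each item of phase $h$ that is held by some $j\ne\ell_h$ gives weight $1/(\beta r_h)$ to $\{j,\ell_h\}$.

The total weight is at most $2H\le12\alpha^2$. Let $d_j$ be the total weight of the pairs containing $j$, plus the number of phases that $j$ leads. Then $\sum_jd_j\le5H\le30\alpha^2$.

*Step 3: choosing $C$.* Call bidder $j$ *exceptional* if $d_j>\alpha$, or if he leads a deep phase. There are at most $31\alpha$ exceptional bidders. If they account for at least half of $V(L)$, we give all items to the most valuable one. This yields at least $V(L)/(62\alpha)$, and we are done.

Otherwise, put each non-exceptional bidder of $L$ into $C$ independently, with probability $\pi=1/(20\alpha)$. Let $w(C)$ be the total weight of the pairs inside $C$. Conditional on a given bidder being in $C$, the expectation of $w(C)$ is at most $\pi\alpha+12\pi^2\alpha^2=0.08$. The conditional expectation of $\sum_{j\in C}d_j$ is at most $\alpha+30\pi\alpha^2=2.5\alpha$. By Markov's inequality, the conditions

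$$w(C)\le\tfrac12,\qquad\sum_{j\in C}d_j\le10\alpha\tag{4}$$

both hold with conditional probability at least $1-0.16-0.25>1/2$. If we count $V(C)$ as zero when (4) fails, its expectation is thus at least $(\pi/2)\,V(L)/2$. We fix a set $C$ that satisfies (4) and has $V(C)\ge V(L)/(80\alpha)$.

*Step 4: forming the blocks.* Let $F$ be the set of items not held by $C$. By (a) and (4), at least half of the pairs in $M_h$ contain an item of $F$. Hence

$$F[p_h]\ge r_h/4\qquad(1\le h\le H).\tag{5}$$

The first block is $(0,p_1]$. Its items have two holders, and by (5) at most one of them is in $C$. We make that bidder its leader, or choose the leader arbitrarily if neither is in $C$.

Let $W_h$ be the number of items of phase $h$ held by $C\setminus\{\ell_h\}$. We divide this phase into blocks with leader $\ell_h$, each containing at most $\lceil F[p_h]/2\rceil$ of these items. By (5), at most $1+8W_h/r_h$ blocks are needed. The hypothesis of Lemma 4 now holds.

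By (b) and (4),

$$\sum_h\frac{W_h}{\beta r_h}\le10\alpha,\qquad\qquad\sum_{h:\,\ell_h\in C}\frac{W_h}{\beta r_h}\le\frac12 .$$

Moreover, at most $10\alpha$ phases have their leader in $C$. Let $D$ be the number of blocks, and $D'$ the number of blocks in phases with their leader in $C$. We find

$$D\le1+6\alpha^2+80\alpha\beta,\qquad D'\le10\alpha+4\beta.\tag{6}$$

*Step 5: bounding the cost.* Consider a block $(a,a']$ in phase $h$. By the definition of a phase, $a\le S_{\ell_h}[a]+(\beta+1)r_h$, and by (5), $r_h\le4F[a]$.

If $\ell_h\notin C$, then $S_{\ell_h}[a]\le F[a]$, and so $a\le(4\beta+5)F[a]\le6\beta F[a]$. If $\ell_h\in C$, the phase is not deep, and so $a\le4(\beta^\alpha+\beta+1)F[a]\le6\beta^{\alpha+1}F[a]$. The bound (1) is therefore at most

$$4\lambda+4D\log(48\lambda K\beta)+4D'\alpha\log\beta .$$

By (6), this is of the order (3). Since the valuations are ranked, the allocation of Lemma 4 has value at least $V(C)$. □

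### 4.4. Bidders with small bundles

To obtain cost $O(\lambda)$ from Lemma 5, we will need $K$ to be polylogarithmic in $m$. The remaining bidders are served by a second family of sets.

Let $\beta$ be a power of two with $4\le\beta\le m$, and put $\tau=\lfloor\log m/\log\beta\rfloor$. Bidder $j$ is *small* if

$$S_j[\beta^{t+1}]\le\beta^t/4\qquad(0\le t\le\tau),\tag{7}$$

and *large* otherwise. At most $4\beta$ bidders violate (7) for a given $t$, so there are at most $4\beta(\tau+1)$ large bidders.

For $1\le t\le\tau$, *zone $t$* consists of the items $(\beta^t/4,\beta^t]$. The zones are disjoint. We split zone $t$ into three *lanes* of $\beta^t/4$ items. Each lane is identified with $[0,1)$, its items being the consecutive subintervals of length $4/\beta^t$. A *dyadic interval* has the form $[s2^{-e},(s+1)2^{-e})\subseteq[0,1)$, with integers $s,e\ge0$.

The family $\mathcal Y$ consists of the sets obtained as follows. Choose one point $x\in[0,1)$. In every lane, choose a dyadic interval that contains $x$ and is a union of items, choose one of its two endpoints $y$, and take the items in $[0,y)$. Only the first $\lambda$ binary digits of $x$ matter, so $\mathcal Y$ can be listed from at most

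$$2^\lambda(2\lambda+2)^{3\tau}\tag{8}$$

choices.

Let $M$ be the least power of two with $M\ge\max(m,n)$. We identify the bidders with distinct elements of the field $\mathbb F_M$, and this field with $\{0,\dots,M-1\}$. Each polynomial $f$ of degree at most 3 over $\mathbb F_M$ gives points $x_j=f(j)/M$. Sorting the bidders by these points, with ties broken by index, gives an order. Let $\Pi$ be the family of these at most $M^4$ orders. For a uniformly random $f$, the points are uniform on $\{0,1/M,\dots,(M-1)/M\}$ and 4-wise independent (Wegman and Carter [22]).

**Lemma 6.** *Let $L'$ be the set of small bidders. The range of $\mathcal Y$ and $\Pi$ contains an allocation of value at least $V(L')/(10\beta\lambda^{1/3})$.*

**Proof.** We sample bidders and then remove those who do not fit, a standard method for packing problems (see Bansal et al. [23]). Choose $f$ at random. For $j\in L'$ and $1\le t\le\tau$, round $S_j[\beta^{t+1}]$ up to a power of two, leaving zero unchanged. Let $I_{jt}$ be the dyadic interval that contains $x_j$ and covers this many items of a lane in zone $t$; it is empty if the number is zero. This interval exists by (7). Its length $\theta_{jt}$ does not depend on $f$, and

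$$\sum_{j\in L'}\theta_{jt}\le\frac4{\beta^t}\cdot2\beta^{t+1}=8\beta .$$

Independently of $f$ and of each other, sample the small bidders with probability $\pi=1/(8\beta\lambda^{1/3})$. A sampled bidder $j$ is *blocked* in zone $t$ if $x_j\in I_{j't}$ for three other sampled bidders $j'$. Given $x_j$, the event $x_j\in I_{j't}$ has probability $\theta_{j't}$, and any three of these events are independent. A sampled bidder is therefore blocked in a given zone with probability at most $(8\beta\pi)^3/6=1/(6\lambda)$.

Let $C$ be the set of sampled bidders who are not blocked in any zone. As $\tau\le\lambda$, we can fix an outcome with $V(C)\ge\frac56\pi V(L')\ge V(L')/(10\beta\lambda^{1/3})$.

For a given $t$, no point lies in four of the intervals $I_{jt}$, $j\in C$. Indeed, four such intervals would be nested, and the owner of a shortest one would be blocked. Scanning the intervals from left to right, we can thus assign them to the three lanes so that the intervals in each lane are disjoint.

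Suppose that a bundle $T_j$ contains all intervals assigned to $j\in C$. For $1\le t\le\tau$ and $\beta^t\le i\le\beta^{t+1}$, we then have $T_j[i]\ge S_j[\beta^{t+1}]\ge S_j[i]$. Furthermore, $S_j[\beta]=0$ by (7). Hence $T_j\succeq S_j$.

It remains to find such bundles in the range. Let $j_1,\dots,j_n$ be the order given by $f$. Partition each lane into its assigned intervals and its remaining single items. For each $k$, consider the part that contains $x_{j_k}$. Let $y_k$ be its right endpoint if it is assigned to one of $j_1,\dots,j_k$, and its left endpoint otherwise. Put $y_0=0$.

Because the points are sorted, $y_k$ is non-decreasing in $k$. An interval assigned to $j_k$ contains $x_{j_k}$, and hence lies in $[y_{k-1},y_k)$. Let $U_k$ be the union of the sets $[0,y_k)$ over all lanes. Then $U_k\in\mathcal Y$, and the bundles $T_{j_k}=U_k\setminus U_{k-1}$ form the required allocation. □

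### 4.5. The approximation ratio

**Theorem 4.** *For ranked valuations with a common, known ranking, there is a deterministic truthful mechanism that uses value queries, runs in polynomial time, and has ratio $O(\sqrt{\log m/\log\log m})$.*

*More generally, for every integer $z$ with $\log m\le z\le m$, there is a deterministic truthful mechanism with ratio $O(\sqrt{\log m/\log z})$. It queries a fixed list of $2^{O(z)}$ bundles, which depends only on $m$ and $z$. Its running time is polynomial in $2^z$, $n$ and the size of the answers.*

**Proof.** Suppose first that $z<\lambda^3$, so that $\log z=\Theta(\log\lambda)$. This includes the polynomial case $z=\lambda$. Let $\beta$ be the power of two with $4\lambda^{1/8}\le\beta<8\lambda^{1/8}$. Then $\alpha=\Theta(\sqrt{\lambda/\log\lambda})$ and $\beta=O(\alpha)$.

We apply Lemma 5 to the large bidders, with $K=4\beta(\tau+1)$. Since $\log(\lambda K\beta)=O(\log\beta)$, the cost (3) is $O(\alpha^2\log\beta)$, which is at most $c\lambda$ for an absolute constant $c$. We use the mechanism of Lemma 3 with

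$$\mathcal U=\mathcal X(c\lambda)\cup\mathcal Y$$

and the orders $\Pi$ of Section 4.4. As $\tau=O(\lambda/\log\lambda)$, the number (8) is polynomial in $m$, and so is $|\mathcal U|$. Every bidder is large or small. By Lemmas 5 and 6, the ratio is therefore at most

$$80\alpha+10\beta\lambda^{1/3}\le80\alpha+80\lambda^{11/24}=O\bigl(\sqrt{\lambda/\log\lambda}\bigr).$$

If $z\ge\lambda^3$, we take $\beta=\lfloor z^{1/3}\rfloor\ge\lambda$, and apply Lemma 5 to all bidders who hold an item, with $K=m$. The cost (3) is $O(\beta^3)=O(z)$. We use Lemma 3 with $\mathcal U=\mathcal X(cz)$, for a suitable constant $c$, and one arbitrary order. The ratio is $80\alpha=O(\sqrt{\lambda/\log z})$. □

For ranked valuations, this answers an approximate version of the representation question of Goossens and Spieksma [6].

**Corollary 1.** *Every ranked valuation can be replaced by $m^{O(1)}$ matrix bids that depend only on this valuation and never exceed it, such that the optimum of any auction with ranked valuations decreases by a factor of at most $O(\sqrt{\log m/\log\log m})$. No such replacement of quasi-polynomial encoding size guarantees a factor of smaller order.*

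**Proof.** Take the threshold bids $(T,v(T))$ for the non-empty bundles $T$ on the list of Theorem 4, with $z=\lambda$. They preserve the value of every allocation in the range. Conversely, bidders can communicate their replacement bids, after which the auctioneer optimizes over them. Theorem 1 then applies with $z=(\log m)^{O(1)}$. □

## 5. An approximation scheme for matrix bids

By Theorem 1, quasi-polynomial time does not improve the order of the ratio if the valuations are accessed through queries. Explicit matrix bids behave differently, because a few bidders can be treated exactly. For $k$ matrix bids with an identical ranking, the proof of [6, Theorem 2] represents the allocations as paths in an acyclic graph of size $m^{O(k)}$, with length equal to value. A node records how many of the first $i$ items went to each bidder, and how many stayed with the auctioneer.

**Theorem 5.** *Suppose that each bidder submits a list of mutually exclusive matrix bids, all with an identical ranking and non-increasing columns. Let $N$ be the input size, and let $1/\varepsilon\ge6$ be an integer. An allocation of value at least $(1-5\varepsilon)\mathrm{OPT}$ can be found in time $N^{O(\varepsilon^{-5}\log^2m)}$.*

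**Proof.** We use the notation of Section 4 for the induced valuations, and put $\delta=\varepsilon^4/(2\lambda)$. We first show that there is a well-structured solution.

Let $B_1=B$. For $s=1,\dots,1/\varepsilon$, let $W_s$ be the set of items held by $B_s$. Let $L_s$ consist of the bidders $j\in B_s$ with $S_j[i]>\delta W_s[i]$ for some $i$, and put $B_{s+1}=B_s\setminus L_s$. A bidder in $L_s$ holds more than $\delta2^{e-1}$ of the first $\min(2^e,|W_s|)$ items of $W_s$, for some $e\in\{0,\dots,\lambda\}$. Hence $|L_s|\le2(\lambda+1)/\delta$. Choose $s$ with $V(L_s)\le\varepsilon\,\mathrm{OPT}$, and put $L=L_1\cup\dots\cup L_{s-1}$. Then $|L|=O(\varepsilon^{-5}\lambda^2)$.

Let $\tau\ge0$ now be the least integer with $(1+\varepsilon)^\tau>|W_s|$, so $\tau\le2\lambda/\varepsilon$. For $1\le t\le\tau$, let $y_t=\lfloor(1+\varepsilon)^{t-1}\rfloor$, and let $g_t$ be the $y_t$th item of $W_s$. Put $g_{\tau+1}=m$, and $x_{jt}=S_j[g_{t+1}]$ for $j\in B_{s+1}$. Any bundle $T$ with $T[g_t]\ge x_{jt}$ for all $t$ dominates $S_j$. Moreover,

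$$x_{jt}\le\delta(1+\varepsilon)^t,\qquad\sum_{j\in B_{s+1}}x_{jt}\le(1+\varepsilon)^t .$$

Put each bidder of $B_{s+1}$ into $C$ independently, with probability $1-3\varepsilon$. Conditional on a given bidder being in $C$, the sum $\sum_{j\in C}x_{jt}$ has mean at most $(1-2\varepsilon)(1+\varepsilon)^t$ and variance at most $\delta(1+\varepsilon)^{2t}$. By Chebyshev's inequality, it exceeds $(1-\varepsilon)(1+\varepsilon)^t$ for some $t$ with probability at most $\tau\delta/\varepsilon^2\le\varepsilon$. As in Step 3 of Lemma 5, there is thus a set $C$ with

$$V(C)\ge(1-4\varepsilon)V(B_{s+1}),\qquad\sum_{j\in C}x_{jt}\le y_t\quad(1\le t\le\tau).\tag{9}$$

The algorithm tries all choices of $L$, of one matrix bid for each member of $L$, of $\tau$, and of $g_1\le\dots\le g_\tau$ with $g_t\ge y_t$. For each choice it solves two problems.

First, it finds a best allocation to $L$ that leaves at least $y_t$ of the first $g_t$ items unallocated, for every $t$. This is a longest path problem in the graph of [6], after deleting the nodes that violate these conditions.

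Second, it chooses for every bidder $j\notin L$ a non-decreasing vector $x_j$ of $\tau$ non-negative integers, subject to $\sum_jx_{jt}\le y_t$ for all $t$. It maximizes $\sum_jv_j(Z(x_j))$, where the bundle $Z(x)$ is defined by

$$Z(x)[i]=\max\Bigl\{0,\ \max_t\bigl(x_t-\max(0,g_t-i)\bigr)\Bigr\}.$$

This bundle has at least $x_t$ items among the first $g_t$ for every $t$, and every bundle with that property dominates it. Dynamic programming over the bidders solves this problem, with the at most $(m+1)^\tau$ vectors of partial sums as states.

The items left by the first solution are then handed out, best first, in $\tau$ rounds. In round $t$, each bidder $j\notin L$ increases his number of items to $x_{jt}$. All these items are among the first $g_t$, so his bundle dominates $Z(x_j)$.

For the correct choice, the first problem has value at least $V(L)$, and by (9) the second has value at least $(1-4\varepsilon)V(B_{s+1})$. The sum is at least $(1-5\varepsilon)\mathrm{OPT}$. Both the number of choices and the time per choice are $N^{O(\varepsilon^{-5}\lambda^2)}$. □

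Consequently, Theorem 2 cannot be strengthened to *NP*-hardness of approximation, unless every problem in *NP* can be solved in quasi-polynomial time.

## 6. Conclusion and further research

We studied combinatorial auctions in which the bidders share a preference ranking of the items, and have otherwise arbitrary valuations. This assumption reduces the best ratio with polynomial communication from roughly $\sqrt m$ to $\Theta(\sqrt{\log m/\log\log m})$. Requiring a deterministic, truthful, polynomial-time mechanism with a fixed list of bundles loses only a constant factor. For explicit matrix bids with an identical ranking and non-increasing columns, the same ratio is optimal in polynomial time under Gap-ETH, although quasi-polynomial time suffices to come arbitrarily close to the optimum.

These results are asymptotic. We have not optimized the constants or the degree of the polynomial, and we make no claim about practical running times. Since Lemma 3 applies to any fixed family of sets, it would be interesting to test much smaller families experimentally. It also remains open how the best ratio grows when the bidders use a small number of different rankings, or agree only on a partial order of the items.
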